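\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathsf{P}}

\title{How Many Bits Does a Latent Weight Need?\\ The Forward-Pass Complexity of Ternary Zeroth-Order Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) fine-tuning of a ternary model spends its extra memory on latent weights. TerMeZO keeps a few of them at full precision, while other methods keep a coarse state for every weight. We ask what this memory buys, in forward passes. We consider a linear loss on $d$ ternary weights, with minibatch noise and with evaluation noise of variance $\sigma^2$. The optimizer uses $K$ symmetric random perturbations per step and holds at most $k\ge K$ latent weights, each with $W$ levels. We prove that the optimal number of forward passes is $d^{1+o(1)}(1+\sigma^2/N)$, where $N=\min\{k,(k^2W^2K)^{1/3}\}$, once $W$ is slightly larger than $\log d$. If $W$ is slightly smaller than $\log d$, then $N=K$, as if there were no latent weights. The optimal method pauses latent weights and later resumes them. If every latent weight must be perturbed until it is discarded, as in TerMeZO, the optimum at high noise drops to $N=\min\{k,W\sqrt{kK}\}$. The lower bounds allow arbitrary adaptive update rules, and weights that acquire and release latent state any number of times.
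\end{abstract}

\section{Introduction}

A ternary model can be stored in two bits per weight, and ZO optimization \cite{spall,mezo} can adapt it without storing gradients or activations. The main remaining overhead consists of the latent weights, which accumulate small updates until a ternary value changes.

Existing methods reduce this overhead in two ways. TerMeZO, proposed by Sifaou, Katti, Rajendran and Simeone \cite{termezo}, reduces the \emph{number} of latent weights. It retains those near a quantization threshold and discards each one when it drifts away. QuZO \cite{quzo} reduces their \emph{precision}, to the point of updating the quantized weights directly. On ternary models, TerMeZO is reported to work well and QuZO barely to improve on the base model \cite{termezo}.

The memory formula in \cite{termezo} contains both the number and the precision of the latent weights, but the convergence analysis treats them as real numbers. It therefore cannot say whether a better update rule would make coarse latent weights sufficient, or whether the discarding rule has a cost. This motivates our question: \emph{with $k$ latent weights of $W$ levels each, how many forward passes does the best ZO optimizer need?}

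We answer it for a noisy linear loss, where the only task of a latent weight is to accumulate evidence. The difficulty is that all weights share the same loss measurements. Perturbing many weights at once amortizes the evaluation noise. It also weakens the signal that each weight receives, and a weak signal is hard to accumulate in few levels. The optimizer can adjust this balance at every step, and can move its memory from one weight to another.

Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We determine the forward-pass complexity, up to a factor $d^{o(1)}$, in terms of the number of latent weights, their precision, and the number of perturbations per step (Theorem~\ref{thm:main}). There are two thresholds, at $\log_2\ln d$ and $\frac12\log_2(k/K)$ bits.
\item We determine the high-noise complexity of optimizers that never pause a latent weight, and show that it can be polynomially larger (Theorem~\ref{thm:pause}).
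\item We deduce that $o(d)$ bits spent on a few precise latent weights can beat any constant number of bits on every weight by a factor $d^{1-o(1)}$ (Section~\ref{sec:memory}).
\end{itemize}

\section{Background and Related Work}

\noindent\textbf{Latent Weights.}
Li et al.\ \cite{li} explain why stochastic rounding can stall where training with full-precision latent weights does not. Helwegen et al.\ \cite{helwegen} interpret latent weights as inertia. Quantized ZO methods are developed in \cite{termezo,quzo,shu}. These works study particular algorithms. We know of no earlier lower bound on forward passes in terms of the number and precision of latent weights.

\smallskip\noindent\textbf{Query Complexity under Resource Constraints.}
Classical ZO lower bounds \cite{jamieson,duchi} place no limit on memory. Marsden et al.\ \cite{marsden} prove memory--query tradeoffs for first-order convex optimization, and Kim \cite{kim} limits the bits communicated per gradient. Doerr and Winzen \cite{doerr} show that a noiseless linear function with $\pm1$ coefficients can be optimized with asymptotically optimal query count while storing one search point. Their method encodes past answers across coordinates. Here, as in TerMeZO, a latent state belongs to one weight.

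\smallskip\noindent\textbf{Coins and Mass Movement.}
The closest technical work concerns the coin problem, in which a small-width program reads $n$ independent flips and guesses the sign of their bias. Constant width detects only inverse-polylogarithmic bias \cite{bv,steinberger,chrt}. Braverman, Garg and Zamir \cite{bgz} show that for bias $n^{-c}$, logarithmic width suffices if $c<1/3$, and polynomial width is necessary if $c>1/3$. Our cube root has the same origin as theirs, and our upper bound adapts their idea of recursive majority without a stack. Our lower bound adapts the mass-movement argument from the maximum overhang problem \cite{overhang}.

These results do not settle our question, for two reasons. First, the bias seen by a weight is not an input: it is chosen adaptively and depends on all other weights. Second, each weight may use $W$ states at any time. The budget $k$ limits only how often it does so on average.

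\section{Optimizers with Bounded Latent Memory}
\label{sec:model}

\noindent\textbf{Loss and Noise.}
The loss is $F(x)=-\langle g,x\rangle$ for $x\in\{-1,0,1\}^d$, where $g\in\{\pm1\}^d$ is unknown. Step $t$ uses a fresh minibatch, whose loss is $-\langle g+\nu_t,x\rangle$ with $\nu_t\sim\Nor(0,I_d)$. On this minibatch the optimizer compares $K$ pairs of ternary vectors, and repeats each comparison $m_t\ge1$ times. Let $z_{i,t}\in[-1,1]^K$ list the half-differences of the $K$ pairs in coordinate $i$. The averaged measurements are
\begin{equation}\label{eq:obs}
y_t=\sum_{i=1}^d(g_i+\nu_{i,t})\,z_{i,t}+\frac{\sigma}{\sqrt{m_t}}\,\zeta_t,\qquad \zeta_t\sim\Nor(0,I_K).
\end{equation}
The step costs $c_t=Km_t$ pairs of forward passes. The last term of \eqref{eq:obs} is evaluation noise that does not shrink when fewer weights are perturbed. An example is the sampling of rollouts in the reinforcement-learning setting of \cite[Appendix D]{termezo}.

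\smallskip\noindent\textbf{Optimizers.}
Between steps, each weight is in one of three \emph{plain} states $-1,0,1$, or in one of $W\ge1$ \emph{latent} states. At most $k$ weights are in latent states at any time. The initial states do not depend on $g$. The final states are plain and form the output $x$.

A controller with unlimited memory chooses $m_t$ and decides when to stop. Its \emph{history} consists of its own random bits and the measurements so far. At step $t$, weight $i$ proceeds as follows.
\begin{enumerate}[nosep,leftmargin=*]
\item It draws a fresh private seed $\omega_{i,t}$ and a fresh private fair sign $e_{i,t}$.
\item It sets $z_{i,t}=e_{i,t}a_{i,t}$, where $a_{i,t}$ is any function of its state, its seed and the history.
\item It moves to a state that is any function of its old state, $\omega_{i,t}$, $e_{i,t}$ and the history including $y_t$.
\end{enumerate}
All functions may depend on $i$ and $t$. Plain weights may be perturbed and updated, and a weight may enter and leave the latent states repeatedly.

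An optimizer \emph{succeeds} if $\E\langle g,x\rangle\ge d/2$ for every $g$. Let $T^*$ be the least $T$ for which some successful optimizer has $\sum_tc_t\le T$ on every history.

\smallskip\noindent\textbf{Non-Pausing Optimizers.}
Fix a constant $\kappa\in(0,1]$. An optimizer is \emph{non-pausing} if $\E[z_{i,t}z_{i,t}^\top\mid\text{past}]\succeq\kappa I_K$ whenever weight $i$ starts step $t$ in a latent state. Let $T^*_{\rm np}$ be the complexity of this class.

TerMeZO fits this model when its thresholds are held fixed and its latent weights have $W$ levels. With quantizer $Q$, latent value $w$ and perturbation scale $\epsilon$, the entries of $z_{i,t}$ are independent copies of $\frac12(Q(w+\epsilon u)-Q(w-\epsilon u))$, where $u\sim\Nor(0,1)$. Every retained $w$ lies within a band of radius $\xi_0$ around a threshold. Hence TerMeZO is non-pausing with $\kappa=\frac14\Pr(|u|>\xi_0/\epsilon)$, which is a constant when $\xi_0=O(\epsilon)$. Since TerMeZO never admits new weights, our bounds apply to it with $d=k$ equal to the size of its initial mask.

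\section{Complexity Analysis}

We take $1\le K\le k\le d$ and $1\le\sigma\le d$, and fix $\alpha\in(0,1)$. The terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $K,k,W,\sigma$. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
We have $T^*=d^{1+o(1)}(1+\sigma^2/N)$, where
\[
N=\begin{cases}
K&\text{if }W\le(\ln d)^{1-\alpha},\\[2pt]
\min\bigl\{k,\ (k^2W^2K)^{1/3}\bigr\}&\text{if }W\ge(\ln d)^{1+\alpha}.
\end{cases}
\]
In the first case the bound is attained without latent weights. In the second it is attained by an optimizer that outputs $x=g$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:pause}
If $W\ge(\ln d)^{1+\alpha}$ and $\sigma^2\ge k$, then $T^*_{\rm np}=d^{1+o(1)}\sigma^2/N_{\rm np}$, where
\[
N_{\rm np}=\min\bigl\{k,\ W\sqrt{kK}\bigr\}.
\]
\end{theorem}

The quantity $N$ is the number of weights that effectively share the cost of averaging out the evaluation noise. The following remarks assume $\sigma^2\ge k$ and ignore factors $d^{o(1)}$.
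\begin{itemize}[nosep,leftmargin=*]
\item Latent weights with fewer than $(1-\alpha)\log_2\ln d$ bits give no speedup. Above $(1+\alpha)\log_2\ln d$ bits, each further bit saves a factor $2^{2/3}$. The gain stops at $\frac12\log_2(k/K)$ bits.
\item The first threshold is abrupt. For $K=1$, multiplying the number of bits by $(1+\alpha)/(1-\alpha)$ raises $N$ from $1$ to $k^{2/3}$.
\item Between the thresholds, finite precision slows the best optimizer by $(k/(KW^2))^{1/3}$. It slows the best non-pausing optimizer by $(k/(KW^2))^{1/2}$. So the absence of pausing is harmless at high precision and polynomially costly at low precision.
\end{itemize}

\smallskip\noindent\textbf{Proof Outline.}
For the lower bound, sign symmetry makes the effect of one weight on the rest of the system second order. We can therefore treat that weight as a passive observer of biased signs, which we call \emph{votes} (Lemma~\ref{lem:decouple}). Strong votes are rare, because they cost many forward passes. Over a short time window, weak votes change the likelihood ratio very little, except with exponentially small probability (Lemma~\ref{lem:window}). We place the windows so that the weight is likely to be plain at all their endpoints. What remains is a three-state program, which cannot accumulate the gains from different windows (Lemmas~\ref{lem:narrow} and~\ref{lem:plain}).

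For the upper bound, the controller accepts each perturbation with probability exponential in the measured loss difference. This turns shared measurements into independent votes (Lemma~\ref{lem:votes}). Each weight amplifies its votes through nested counters and is paused whenever it does not need a vote. Pausing reduces the interference seen by the other weights.

\section{Memory-Footprint Analysis}
\label{sec:memory}

The latent weights occupy about $k\log_2W$ bits, and a mask adds $O(k\log d)$ bits if $k<d$. Table~\ref{tab:layouts} evaluates the theorems for four layouts. The last layout uses the least memory and is also the fastest. In this model, TerMeZO's choice to keep few latent weights at high precision is therefore the right one, provided the mask moves over all the weights that need to be learned. No update rule in our class lets a constant number of bits per weight compete with it.

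\begin{table}[ht]
\centering
\caption{Optimal numbers of forward passes for $K=1$ and $\sigma^2=d$, up to factors $d^{o(1)}$.}
\label{tab:layouts}
\small
\begin{tabular}{llccc}
\toprule
Latent weights & Bits each & Extra memory (bits) & $T^*$ & $T^*_{\rm np}$\\
\midrule
$d$ & $\Theta(1)$ & $\Theta(d)$ & $d^2$ & $d^2$\\
$d$ & $2\log_2\ln d$ & $\Theta(d\log\log d)$ & $d^{4/3}$ & $d^{3/2}$\\
$d$ & $\tau\log_2d$, \ $0<\tau<\frac12$ & $\Theta(d\log d)$ & $d^{(4-2\tau)/3}$ & $d^{3/2-\tau}$\\
$d/\ln^2d$ & $\frac12\log_2d$ & $O(d/\log d)$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

\noindent\textbf{Summary.}
We determined the exponent of the tradeoff between latent memory and forward passes for ZO fine-tuning on a noisy linear loss. With one perturbation per step and $W\ge(\ln d)^{1+\alpha}$, a set of $k$ latent weights with $W$ levels is worth $\min\{k,(kW)^{2/3}\}$ latent weights of unlimited precision. Without pausing, it is worth $\min\{k,W\sqrt k\}$ at high noise.

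\smallskip\noindent\textbf{Limitations.}
The results are asymptotic, the hidden factors are large, and we report no experiments. The upper bounds are proved only for the linear loss. The lower bounds use both noise terms in \eqref{eq:obs}. They do not cover optimizers that replay the seeds of earlier steps, or that pass state between weights, for example through a moving threshold. The range $W=(\ln d)^{1\pm o(1)}$ is not resolved.

\smallskip\noindent\textbf{Perspectives.}
Theorem~\ref{thm:pause} suggests testing low-precision variants of TerMeZO that suspend weights while retaining their state. On the theoretical side, the next question is how curvature of the loss changes the tradeoff.

\appendix

\section{Proof of the Lower Bounds}
\label{app:lower}

\noindent\textbf{Notation.}
In both appendices $L=\ln d$, the dimension $d$ is sufficiently large, and $c,C$ denote positive constants that may change between occurrences. In this appendix $g$ is uniform on $\{\pm1\}^d$. We write $\PP$ for the joint law of $g$, the seeds, the signs and the history. Define
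\[
V_{i,t}=\frac{\sigma^2}{m_t}I_K+\sum_{j\ne i}z_{j,t}z_{j,t}^\top,\qquad
V_t=V_{i,t}+a_{i,t}a_{i,t}^\top,\qquad
r_{i,t}=y_t-\sum_{j\ne i}g_jz_{j,t},
\]
\[
\pi_{i,t}=a_{i,t}^\top V_t^{-1}a_{i,t},\qquad
v_{i,t}=\lambda_{\min}(V_{i,t})/K,\qquad
b_{i,t}=\tanh\bigl(a_{i,t}^\top V_t^{-1}r_{i,t}\bigr).
\]
The matrix $V_t$ depends neither on $i$ nor on the signs drawn at step $t$. Taking a trace, and using $\|a_{i,t}\|^2\le K$, gives
\begin{equation}\label{eq:lev}
\sum_i\pi_{i,t}\le K,\qquad
\pi_{i,t}\le a_{i,t}^\top V_{i,t}^{-1}a_{i,t}\le\frac1{v_{i,t}}\le\frac{c_t}{\sigma^2}.
\end{equation}

\subsection{Decoupling One Weight}

A \emph{vote chain} has a hidden uniform sign $g$, a fixed initial state $s_0$, and $n$ steps. At step $t$ it draws a fresh seed $\omega_t$ and computes a bias $b_t\in[-1,1]$ from $(t,s_{t-1},\omega_t)$. It then receives a sign $e_t$ which, given $g$, the past and $\omega_t$, equals $g$ with probability $(1+b_t)/2$. The state $s_t$ is a function of $(t,s_{t-1},\omega_t,e_t)$, and is one of the $W+3$ states of a weight.

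The \emph{environment} of weight $i$ consists of the whole history, together with $g_j$ and all seeds and signs of the weights $j\ne i$. It determines $V_{i,t}$, $v_{i,t}$ and $r_{i,t}$.

\begin{lemma}\label{lem:decouple}
For an optimizer with budget $T$, there are laws $\PP_1,\dots,\PP_d$ with
\[
\frac1d\sum_i{\rm TV}(\PP,\PP_i)\le\sqrt{\frac{KT}{\sigma^2d}}
\]
such that under $\PP_i$, conditionally on its environment, weight $i$ is a vote chain with biases $b_{i,t}$ and at most $T$ steps. Moreover, under $\PP$, conditionally on the past and on the seeds of step $t$,
\begin{equation}\label{eq:mom}
\E b_{i,t}^2\le2\pi_{i,t},\qquad \E b_{i,t}^4\le10\pi_{i,t}^2,\qquad
\E\bigl[b_{i,t}^2\one\{|b_{i,t}|>L\sqrt{\pi_{i,t}}\}\bigr]\le\pi_{i,t}/d^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices from $a,r,b,e,\pi$. Condition on $g$, the past, the current seeds, and the current signs of the other weights. Under $\PP$,
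\[
r\sim\tfrac12\Nor(a,V_t)+\tfrac12\Nor(-a,V_t),\qquad \Pr(e=g_i\mid r)=(1+b)/2.
\]
Thus $a^\top V_t^{-1}r$ is distributed as $\sqrt\pi\,(Z\pm\sqrt\pi)$, with $Z$ standard normal and $\pi\le1$. Since $|\tanh u|\le|u|$, this gives \eqref{eq:mom}.

Define $\PP_i$ by drawing $r\sim\Nor(0,V_{i,t})$ instead, at every step, and keeping all other conditional laws. In particular, $e$ is still drawn given $r$ by the rule above. The environment now evolves independently of $g_i$ and of the randomness of weight $i$. Conditioning on it leaves a vote chain.

Let $\lambda=a^\top V_{i,t}^{-1}a$, so that $\pi=\lambda/(1+\lambda)$. After whitening by $V_{i,t}$, the two laws of $r$ differ in one direction only. There they are the equal mixture of $\Nor(\pm\sqrt\lambda,1+\lambda)$ and $\Nor(0,1)$. The log-likelihood ratio at $u$ is
\[
-\tfrac12\ln(1+\lambda)+\frac{\lambda(u^2-1)}{2(1+\lambda)}+\ln\cosh\frac{\sqrt\lambda\,u}{1+\lambda}.
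\]
Use $\E u^2=1+2\lambda$, $\ln\cosh s\le s^2/2$ and $\ln(1+\lambda)\ge\lambda/(1+\lambda)$. The divergence of the step is at most
\[
\frac{\lambda^2}{1+\lambda}+\frac{\lambda^2}{2(1+\lambda)^2}\le\frac32\lambda\pi.
\]
The chain rule and \eqref{eq:lev} give $\sum_i{\rm KL}(\PP\|\PP_i)\le\frac32KT/\sigma^2$. Pinsker's and Jensen's inequalities complete the proof.
\end{proof}

\subsection{What One Weight Can Learn}

Given a vote chain and deterministic numbers $\beta_t\in[0,1]$, define
\[
\mu_t=\min\{(W+3)\beta_t^3,\ \beta_t^2\},\qquad X=\sum_tb_t^2\,\one\{|b_t|>\beta_t\}.
\]
The numbers $\mu_t$ account for the weak votes and $X$ for the strong ones.

\begin{lemma}\label{lem:window}
Let $\Delta>0$ and let $j\ge0$ be an integer with $\eta:=(2j+1)\Delta\le1/2$. Put $\gamma=(1+\eta)/(1-\eta)$, and let $P^\pm$ be the law of $s_n$ given $g=\pm1$. If $\sum_t\mu_t\le10^{-4}\Delta^3$, then
\[
\sum_s\bigl(P^\pm(s)-\gamma P^\mp(s)\bigr)_+\le4\cdot2^{-j}+\frac{72}{\Delta}\,\E\min\{X,1\}.
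\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the upper signs. Put $\chi=\E\min\{X,1\}$. Let $A_t$ be the event that the first $t$ terms of $X$ sum to at most $1$, and set
\[
U_t(u)=\sum_s\bigl(\E[(g-u)\one\{s_t=s\};A_t]\bigr)_+,\qquad u\in\R.
\]
This function is convex and piecewise linear, has slopes in $[-1,0]$, and vanishes for $u\ge1$. Also $U_0(u)=(-u)_+$.

\smallskip\noindent\textit{One step.}
On $A_{t-1}$, let $M=\E[g\mid s_{t-1},A_{t-1}]$. It takes at most $W+3$ values, and $U_{t-1}(u)=\E[(M-u)_+;A_{t-1}]$. Revealing $\omega_t$ and $e_t$ changes the posterior mean to
\[
M'=M+\frac{(1-M^2)e_tb_t}{1+e_tb_tM}.
\]
We have $|M'-M|\le2|b_t|$, and $M'$ has mean $M$ given $(s_{t-1},\omega_t,A_{t-1})$. Let $M''=M'$ if $|b_t|\le\beta_t$, and $M''=M$ otherwise. Define $U_t^{\rm all}(u)=\E[(M'-u)_+;A_{t-1}]$, and define $U_t^{\rm weak}$ in the same way from $M''$. Then $U_t^{\rm weak}\le U_t^{\rm all}$, and
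\[
\int(U_t^{\rm all}-U_t^{\rm weak})=\tfrac12\E[(M'-M'')^2;A_{t-1}]\le2\E\bigl[b_t^2\one\{|b_t|>\beta_t\};A_{t-1}\bigr].
\]
Since $s_t$ is a function of $(s_{t-1},\omega_t,e_t)$, we have $U_t\le U_t^{\rm all}+2\Pr(A_{t-1}\setminus A_t)$ on $[-1,1]$. Outside this interval $U_t\le U_t^{\rm weak}$. Therefore
\begin{equation}\label{eq:area}
\sum_t\int(U_t-U_t^{\rm weak})_+\le2\E\min\{X,2\}+4\Pr(X>1)\le8\chi.
\end{equation}

\smallskip\noindent\textit{A majorant.}
A \emph{chord move} on an interval replaces a convex function by its chord there. This is the extreme move of \cite{overhang}. We construct convex functions $G_t\ge U_t$, starting from $G_0=U_0$.

If $\beta_t>0$, cover the values of $M$ by at most $\min\{W+3,3/\beta_t\}$ intervals of length $\beta_t$. Extend each by $4\beta_t$ on both sides. Apply chord moves on the extended intervals, one after another, to $G_{t-1}$, and call the result $G_t^\circ$. If $\beta_t=0$, let $G_t^\circ=G_{t-1}$.

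We claim that $G_t^\circ\ge U_t^{\rm weak}$. If $u$ is at distance at least $2\beta_t$ from all values of $M$, then $U_t^{\rm weak}(u)=U_{t-1}(u)$. Otherwise $[u-2\beta_t,u+2\beta_t]$ lies in an extended interval. Since $M''-M$ is centered and bounded by $2\beta_t$,
\[
U_t^{\rm weak}(u)\le\tfrac12\bigl(U_{t-1}(u-2\beta_t)+U_{t-1}(u+2\beta_t)\bigr).
\]
The chord on that interval is affine and dominates $U_{t-1}$ there, so its value at $u$ is at least the right side. This proves the claim.

Set $G_t=\max\{G_t^\circ,U_t\}$ and $G=G_n$. Then $G$ is reached from $(-u)_+$ through an increasing sequence of convex functions, each with slopes in $[-1,0]$ and vanishing for large $u$. The intervals $I$ of the chord moves satisfy $\sum|I|^3\le3\cdot9^3\sum_t\mu_t\le\Delta^3/3$. The other moves add total area at most $8\chi$, by \eqref{eq:area}.

\smallskip\noindent\textit{Decay of the majorant.}
We show that
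\begin{equation}\label{eq:decay}
G(u+2\Delta)\le\tfrac12G(u)+8\chi/\Delta\qquad\text{for all }u\ge-\Delta.
\end{equation}
Let $H=G(u)$, which we may assume is positive, and let $p=u+\Delta\ge0$. By convexity, the line $\ell(s)=G(p)-4H(s-p)/\Delta$ lies below $G$ on $[p,\infty)$. Replace each function $f$ in the sequence by $\max\{f,\ell\}$, restricted to $[p,\infty)$. The new sequence runs from $\ell_+$ to $G$. Its members agree at $p$, and its increments are pointwise no larger than before.

For consecutive members $f\le\tilde f$, put $h=\tilde f-f$. Integration by parts and convexity give
\[
\int(f')^2-\int(\tilde f')^2=\int(h')^2+2\int h\,d\tilde f'\ge\int(h')^2.
\]
Hence the sum of $\int(h')^2$ over all moves is at most $\int_p^\infty(\ell_+')^2\le4H^2/\Delta$. For a chord move on $I$, the function $h$ is supported on an interval of length at most $|I|$ and vanishes at its endpoints. Integration by parts and Cauchy--Schwarz then give $\int h\le(|I|^3/12)^{1/2}\|h'\|_2$. By Cauchy--Schwarz again, all chord moves together add area at most
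\[
(\Delta^3/36)^{1/2}(4H^2/\Delta)^{1/2}=H\Delta/3.
\]
The area under $\ell_+$ is at most $H\Delta/8$. Thus $\Delta\,G(u+2\Delta)\le\int_p^\infty G\le H\Delta/2+8\chi$, which is \eqref{eq:decay}.

Taking $u=-\Delta$ and using $G(-\Delta)\le G(\Delta)+2\Delta$ gives $G(\Delta)\le2\Delta+16\chi/\Delta$. Iterating \eqref{eq:decay} gives $G(\eta)\le2^{-j}+16\chi/\Delta$. Finally,
\[
\frac{1-\eta}2\sum_s\bigl(P^+(s)-\gamma P^-(s)\bigr)_+\le U_n(\eta)+2\Pr(X>1)\le2^{-j}+18\chi/\Delta.\qedhere
\]
\end{proof}

We use the Fourier growth bound of Chattopadhyay, Hatami, Reingold and Tal \cite{chrt}. If $f:\{\pm1\}^n\to\{0,1\}$, $n\ge2$, is computed by an oblivious read-once branching program of width $w$, then
\begin{equation}\label{eq:chrt}
\sum_{|S|=j}|\hat f(S)|\le(C\ln n)^{wj}\qquad\text{for all }j\ge1.
\end{equation}

\begin{lemma}\label{lem:narrow}
Let $g$ be a uniform sign and $0<\eta<1$. Consider a time-inhomogeneous Markov chain with a fixed start, $w$ states and $n\le d^3$ steps. Suppose its transition probabilities under $g=1$ and $g=-1$ are within a factor $(1+\eta)/(1-\eta)$ of each other. Then $\E[gf(s_n)]\le\eta(C_1L)^w$ whenever $|f|\le1$, where $C_1$ is an absolute constant.
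\end{lemma}

\begin{proof}
We use the randomized-response decomposition, as in \cite{kov}. For transition matrices $P^\pm$, the matrices $B^\pm=((1+\eta)P^\pm-(1-\eta)P^\mp)/(2\eta)$ are stochastic, and $P^\pm=\frac{1+\eta}2B^\pm+\frac{1-\eta}2B^\mp$. So the chain is a mixture of deterministic width-$w$ programs reading independent signs of mean $g\eta$. By linearity we may take $f$ to be $\pm1$-valued. Expanding in the Fourier basis and using \eqref{eq:chrt} bounds $\E[gf(s_n)]$ by $2\sum_{j\ge1}(\eta(CL)^w)^j$. This proves the claim if $\eta(CL)^w\le1/2$. Otherwise the claim is trivial.
\end{proof}

The next lemma charges a weak vote only when the weight is in a latent state.

\begin{lemma}\label{lem:plain}
Consider a vote chain with $n\le d^3$ steps and a plain final state. Suppose all $\beta_t\le L^{-9}$, and set
\[
Y=X+\sum_t\mu_t\,\one\{s_{t-1}\text{ is latent}\}.
\]
Then $\E[gs_n]\le C/L+CL^{20}\,\E\min\{Y,1\}$.
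\end{lemma}

\begin{proof}
Put $\psi=\E\min\{Y,1\}$, $\Delta=L^{-5}$ and $\mu=\frac12\cdot10^{-4}\Delta^3$. Every $\mu_t$ is at most $L^{-18}\le\mu$.

\smallskip\noindent\textit{Choosing the windows.}
Draw $u$ uniformly from $[0,\mu)$. Cut just before step $t$ if the interval $(\sum_{t'<t}\mu_{t'},\sum_{t'\le t}\mu_{t'}]$ meets $u+\mu\Z$. This happens with probability $\mu_t/\mu$. In each resulting window, the sum of the $\mu_t$ is at most $2\mu$.

A given path is latent at some cut with probability at most $\min\{1,Y/\mu\}$ over $u$. We can therefore fix $u$ so that the chain is latent at some cut with probability at most $\psi/\mu$. Modify the chain by resetting a latent state to $0$ at every cut. This changes $\E[gs_n]$ by at most $2\psi/\mu$. From now on we work with the modified chain, for which
\[
\chi:=\E\min\{X,1\}\le2\psi/\mu.
\]
Observed at the cuts and at the end, it is a three-state Markov chain given $g$. Let $P_l^\pm(s,\cdot)$ be its transition law across window $l$.

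\smallskip\noindent\textit{Bounding the likelihood ratios.}
Let $X_l$ be the part of $X$ in window $l$. Let $\chi_l^\pm(s)$ be the mean of $\min\{X_l,1\}$ when $g=\pm1$ and the window starts from $s$. Apply Lemma~\ref{lem:window} to this window with $j=\lceil4\log_2d\rceil$, so that $\eta=O(L^{-4})$. Both sums in that lemma are at most
\[
\delta_l(s)=4d^{-4}+36\bigl(\chi_l^+(s)+\chi_l^-(s)\bigr)/\Delta.
\]
Let $q_l^\pm(s)$ be the probability, given $g=\pm1$, that window $l$ starts from $s$ and $\sum_{l'<l}X_{l'}\le1$.

Of the two rows $P_l^\pm(s,\cdot)$, keep the one whose sign has the larger $q_l^\pm(s)$. Clip each entry of the other row to within a factor $\gamma$ of the kept row. Then restore its total mass to $1$ within the same bounds, which is possible because the kept row satisfies them. Each of these two operations changes the row by at most $2\delta_l(s)$ in $\ell_1$. So the row changes by at most $2\delta_l(s)$ in total variation. By Lemma~\ref{lem:narrow}, the resulting chain has $\E[gs_n]\le\eta(C_1L)^3\le C/L$.

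\smallskip\noindent\textit{The cost of clipping.}
Couple the clipped and unclipped chains window by window, using maximal couplings until they first disagree. Summed over both values of $g$, the probability of disagreement is at most
\[
2\Pr(X>1)+2\sum_{l,s}\min_\pm q_l^\pm(s)\,\delta_l(s)
\le2\chi+\frac8d+\frac{72}\Delta\sum_\pm\sum_{l,s}q_l^\pm(s)\chi_l^\pm(s).
\]
On every path, $\sum_l\one\{\sum_{l'<l}X_{l'}\le1\}\min\{X_l,1\}\le\min\{X,2\}$. The last double sum is therefore at most $4\chi$. Since $\chi/\Delta\le CL^{20}\psi$, the lemma follows.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:pause}}

\noindent\textit{The term $d$.}
Given $g$, the past, and the current seeds and signs, $y_t$ is Gaussian with mean $\sum_ig_iz_{i,t}$ and covariance $V_t$. Its divergence from $\Nor(0,V_t)$, averaged over the current signs, is $\frac12\sum_i\pi_{i,t}\le c_t/2$. By the chain rule, $I(g;x)\le T/2$. On the other hand, independence of the $g_i$, Pinsker's inequality and success imply
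\[
I(g;x)\ge\sum_iI(g_i;x_i)\ge\tfrac12\sum_i(\E g_ix_i)^2\ge d/8.
\]
Hence $T\ge d/4$.

\smallskip\noindent\textit{General $W$.}
Let $N=\min\{k,(k^2W^2K)^{1/3}\}$, so that $N\ge K$. Suppose that $T\le\sigma^2d/(NL^{70})$, which is at most $d^3$. We show that the optimizer does not succeed.

Put $v_*=L^{20}N/K$. For weight $i$, choose
\[
\beta_t=L\,v_{i,t}^{-1/2}\,\one\{v_{i,t}\ge v_*\}.
\]
These numbers are determined by the environment and are at most $L^{-9}$. Let $Y_i$ be the corresponding variable of Lemma~\ref{lem:plain}. We bound the expected contribution of step $t$ to $\sum_iY_i$ under $\PP$, given the past, using \eqref{eq:lev} and \eqref{eq:mom}.
\begin{itemize}[nosep,leftmargin=*]
\item If some $v_{i,t}<v_*$, then $v_*c_t/\sigma^2>1$. The strong votes of all such weights thus contribute at most $2Kv_*c_t/\sigma^2=2L^{20}Nc_t/\sigma^2$.
\item For the other weights, $\beta_t\ge L\sqrt{\pi_{i,t}}$. Their strong votes contribute at most $c_t/\sigma^2$.
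\item The terms $\mu_t$ contribute at most $4L^3c_t/\sigma^2$ times the expectation of
\end{itemize}
\begin{equation}\label{eq:latent}
\sum_{i\text{ latent}}\min\{1,Wv_{i,t}^{-1/2}\}\,\one\{v_{i,t}\ge v_*\}.
\end{equation}
This sum is at most $k\min\{1,W\sqrt{K/N}\}\le N$, by the definition of $N$. Summing over $t$ gives
\[
\frac1d\sum_i\E_\PP Y_i\le\frac{3L^{20}NT}{\sigma^2d}\le3L^{-50}.
\]
By Lemma~\ref{lem:decouple}, the average of ${\rm TV}(\PP,\PP_i)$ is at most $L^{-35}$. So the average of $\E_{\PP_i}\min\{Y_i,1\}$ is at most $2L^{-35}$. Apply Lemma~\ref{lem:plain} under $\PP_i$, conditionally on the environment, and then return to $\PP$. This gives $\frac1d\E\langle g,x\rangle\le C/L<1/2$.

\smallskip\noindent\textit{Non-pausing optimizers.}
Repeat the argument with $N_{\rm np}\ge K$ in place of $N$. It suffices to show that \eqref{eq:latent} has expectation at most $L^2N_{\rm np}$. Let $k_t\le k$ be the number of latent weights. If $k_t\le KL^2$ or $N_{\rm np}=k$, this is immediate.

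Otherwise we use the matrix Chernoff bound \cite{tropp}. Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $K$, whose expectation dominates $\lambda I$. The bound states that its least eigenvalue is below $\lambda/2$ with probability at most $Ke^{-\lambda/(8K)}$. With $\lambda=\kappa(k_t-1)$, it gives $v_{i,t}\ge\kappa(k_t-1)/(2K)$ except with probability $1/d$. The expectation of \eqref{eq:latent} is thus at most $1+2W\sqrt{kK/\kappa}\le L^2N_{\rm np}$.

\smallskip\noindent\textit{Small $W$.}
Let $\eta=(C_1L)^{-(W+3)}/10$, and suppose that $T\le10^{-4}\eta^4\sigma^2d/K$. By \eqref{eq:lev}, \eqref{eq:mom} and Markov's inequality,
\[
\frac1d\sum_i\PP\bigl(\exists t:|b_{i,t}|>\eta\bigr)\le\frac{10KT}{\eta^4\sigma^2d}\le10^{-3}.
\]
The average of ${\rm TV}(\PP,\PP_i)$ is at most $10^{-2}$. In the vote chain of weight $i$, replace every bias of magnitude above $\eta$ by zero. Lemma~\ref{lem:narrow} applies to the modified chain and bounds its correlation with $g_i$ by $0.1$. Undoing the modification and the change of law gives $\frac1d\E\langle g,x\rangle\le0.1+0.022+0.02<1/2$. If $W\le L^{1-\alpha}$, then $\eta=d^{-o(1)}$, and so $T^*\ge d^{1-o(1)}\sigma^2/K$.\hfill$\square$

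\section{Proof of the Upper Bounds}
\label{app:upper}

\noindent\textbf{Notation.}
A probability is \emph{negligible} if it is $d^{-\omega(1)}$. A \emph{vote of bias $\beta$} for weight $i$ is a random sign with mean $g_i\beta$. A known bias can be reduced to any smaller nonnegative value by private randomization. To \emph{perturb} a set $\mathcal A$ means to take $z_{i,t}$ uniform on $\{\pm1\}^K$ for $i\in\mathcal A$, and zero otherwise.

\subsection{Producing and Amplifying Votes}

Let $0<\varphi\le1$, and let $R$ be an integer with $1\le R\varphi^2\le2$. If $S$ is a sum of $R$ independent signs of mean $u$, then
\begin{equation}\label{eq:sine}
\E\sin(\varphi S)=\operatorname{Im}(\cos\varphi+\mathrm iu\sin\varphi)^R=\Gamma\sqrt R\,u+O(|\sqrt R\,u|^3).
\end{equation}
Here $\Gamma=\sqrt R\sin\varphi\cos^{R-1}\varphi$ lies between two positive absolute constants. The expansion follows from the binomial theorem if $|\sqrt R\,u|\le1$, and is trivial otherwise.

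\begin{lemma}\label{lem:counter}
There are constants $c_0,c_1\in(0,1)$ with the following property. For every integer $q\ge7$ and every $\beta>0$ with $c_0q\beta\le c_1$, a counter with $q$ states turns at most $q^2$ independent votes of bias $\beta$ into one vote of bias $c_0q\beta$. At every time, each counter value has probability at most $2/q$.
\end{lemma}

\begin{proof}
Let $\varphi=2\pi/q$ and $R=\lceil\varphi^{-2}\rceil$. Start at $s\in\Z_q$ with probability $(1+\cos\varphi s)/q$, so that $\E e^{\mathrm i\varphi s}=1/2$. Add $R$ votes modulo $q$. Adding independent increments preserves the bound $2/q$. From the final value $s$, output a sign of mean $\sin\varphi s$. By \eqref{eq:sine}, its bias is at least $c_0q\beta$ when $q\beta$ is below a small constant. Reduce the bias to exactly this value.
\end{proof}

\begin{lemma}\label{lem:votes}
Let $A\ge K$ and $\beta\le L^{-4}\sqrt{K/A}$. There is a procedure, called a \emph{round}, of cost at most $L^2K\lceil\sigma^2/A\rceil$ with the following property. If it perturbs a set $\mathcal A$ of at most $A$ weights, they receive independent votes of bias $\beta$, up to negligible total variation. The controller need not know $\mathcal A$, and the weights need no additional states.
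\end{lemma}

\begin{proof}
Take $m_t=\lceil\sigma^2/A\rceil$ and $\theta=1/(L^2\sqrt A)$. The controller accepts a direction with measurement $y$ with probability $\min\{1,e^{\theta y-1}\}$.

Suppose that $y$ is centered and sub-Gaussian with variance proxy at most $2L^2A$. Then $\Pr(\theta y>1)\le e^{-L^2/4}$, and $\E[e^{\theta y};\theta y>1]$ is negligible by Cauchy--Schwarz. Since $\E e^{\theta y}\ge1$, the direction is accepted with probability at least $1/3$. Up to negligible error, its law given acceptance is the original law tilted by $e^{\theta y}$.

\smallskip\noindent\textit{Case $K<L^2$.}
Use only the first direction, whose measurement has variance proxy $3A$. Repeat the step until that direction is accepted, at most $\lfloor L^2\rfloor$ times. Failure has negligible probability. Writing $z_i$ for the signs of this direction, we have
\[
\E[e^{\theta y}\mid z]\propto\prod_{i\in\mathcal A}e^{\theta g_iz_i}.
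\]
The tilted signs are therefore independent votes, of bias $\tanh\theta\ge L^{-4}\sqrt{K/A}$.

\smallskip\noindent\textit{Case $K\ge L^2$.}
Use one step, and condition on its minibatch noise $\nu$. Except with negligible probability, all $|g_i+\nu_i|\le L$, so that each measurement has variance proxy $2L^2A$. The directions are conditionally independent. Hence at least $R=\lceil K/6\rceil$ of them are accepted, except with negligible probability.

Up to negligible error, the signs in the first $R$ accepted directions are conditionally independent, and those of weight $i$ have mean $\tanh(\theta(g_i+\nu_i))$. Weight $i$ computes their sum $S_i$ and outputs a sign of mean $\sin(S_i/\sqrt R)$. These outputs are independent, because the $\nu_i$ are. The variable $u=\tanh(\theta(1+\nu_i))$ satisfies $\E u=\theta+O(\theta^3)$ and $\E|u|^3=O(\theta^3)$. Since $\theta\sqrt R\le L^{-2}$, formula \eqref{eq:sine} shows that the common bias is at least $c\theta\sqrt K\ge L^{-4}\sqrt{K/A}$.

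In both cases, reduce the bias to $\beta$.
\end{proof}

\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:pause}}

\noindent\textit{Without latent weights.}
Let $C$ be a large constant. Process blocks of $\max\{1,\lfloor K/C\rfloor\}$ weights, one step per block, with $m_t=\lceil C\sigma^2/K\rceil$. Perturb the block and set $x_i=\operatorname{sign}\langle z_{i,t},y_t\rangle$. The quantity $\langle z_{i,t},y_t\rangle/K$ differs from $g_i+\nu_{i,t}$ by an error of mean square at most $3/C$. Since $\Pr(1+\nu_{i,t}>0)>0.84$, we get $\Pr(x_i=g_i)\ge3/4$ for large $C$. The total cost is $O(d+\sigma^2d/K)$.

\smallskip\noindent\textit{Nested counters.}
Now let $W\ge L^{1+\alpha}$, and put
\[
q=\lceil L^{\alpha/2}\rceil,\qquad q_0=\max\Bigl\{7,\ \bigl\lfloor\min\{W/2,\sqrt{k/K}\}\bigr\rfloor\Bigr\}.
\]
We process $\lceil d/k\rceil$ blocks of at most $k$ weights in turn. Only the current block holds latent states.

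Program $\Pi_0$ is the counter of Lemma~\ref{lem:counter} with $q_0$ states, fed by rounds. Program $\Pi_j$ is a counter with $q$ states, fed by $\Pi_{j-1}$. Following the idea of \cite{bgz}, we avoid storing a stack of counters. To supply one input vote to $\Pi_j$, the controller loops over $s\in\Z_q$. In phase $s$, the weights whose counter equals $s$, and which have not yet received this vote, erase their counter and run $\Pi_{j-1}$. All other weights pause. On return, each participant sets its counter to $s$ plus its vote, and marks itself as served. It can do so because the controller knows $s$.

A paused weight stores only its level, its counter value and the mark. By induction, with $D=q^h$, program $\Pi_h$ has the following properties when its input votes are independent.
\begin{itemize}[nosep,leftmargin=*]
\item It uses at most $q_0+2qh$ states and at most $q_0^2D^3$ rounds.
\item In any given round, a given weight needs a vote with probability at most $(2/q)^h$.
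\item It turns input bias $\beta_h=c_1/(c_0^{h+1}q_0D)$ into output bias $c_1$.
\end{itemize}
On top of $\Pi_h$, take the majority of $CL$ outputs, using an ordinary counter scheduled in the same way. This adds $O(L)$ states and multiplies the number of rounds by $O(L^2)$. Each weight then ends with $x_i=g_i$ except with probability $d^{-2}$. Random initialization of the first counters takes one idle step, and all other changes of state are merged into the preceding update.

Lemma~\ref{lem:votes} supplies bias $\beta_h$ to sets of size up to $A_h=K/(\beta_h^2L^8)$, provided $A_h\ge K$. Since $q\to\infty$, both $c_0^{-h}$ and $2^h$ are $D^{o(1)}$. In particular, $A_h=d^{o(1)}Kq_0^2D^2$ whenever $D\le d$.

\smallskip\noindent\textit{With pausing.}
In each round, perturb only the weights that need a vote. Choose the least $h\ge0$ with
\[
A_h\ge\max\{K,\ L^2,\ 6k(2/q)^h\}.
\]
Then $D\le d^{o(1)}\max\{1,(k/(Kq_0^2))^{1/3}\}$. In particular $h\le L$, so the number of states is at most $q_0+O(L^{1+\alpha/2})\le W$.

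With exactly independent votes, the weights evolve independently. By the Chernoff bound, more than $A_h$ of them need a vote in a given round with probability at most $2^{-A_h}$, which is negligible. There are polynomially many rounds. Lemma~\ref{lem:votes}, applied round by round, therefore couples the actual run to the independent one with negligible failure probability. So $x=g$ with probability $1-o(1)$. The cost is at most
\[
d^{o(1)}\cdot\frac dk\cdot q_0^2D^3\cdot K\Bigl(1+\frac{\sigma^2}{A_h}\Bigr)
\le d^{1+o(1)}\Bigl(\frac{Kq_0^2D^3}k+\frac{\sigma^2D}k\Bigr)
\le d^{1+o(1)}\Bigl(1+\frac{\sigma^2}N\Bigr).
\]
This completes the proof of Theorem~\ref{thm:main}.

\smallskip\noindent\textit{Without pausing.}
Perturb the whole block at every step, and let weights ignore the votes they do not need. This optimizer is non-pausing with $\kappa=1$. Choose the least $h\ge0$ with $A_h\ge k$, and apply Lemma~\ref{lem:votes} with $A=k$. Now $D\le d^{o(1)}\sqrt{k/K}/q_0$. Correctness and the bound on the number of states follow as before. For $\sigma^2\ge k$, the cost is at most
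\[
d^{o(1)}\cdot\frac dk\cdot Kq_0^2D^3\cdot\frac{\sigma^2}k
\le d^{1+o(1)}\frac{\sigma^2D}k
\le d^{1+o(1)}\frac{\sigma^2}{N_{\rm np}}.
\]
This completes the proof of Theorem~\ref{thm:pause}.\hfill$\square$

\end{document}
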